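\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sbs}{\subseteq}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Computing extrema of elementary symmetric functions]
{A Note on Computing Extrema of Linear Combinations of Elementary
Symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix the first $k$ elementary symmetric functions of $n$ real
variables. We show that a linear combination of elementary symmetric
functions of degree $d$ can then be minimized in randomized time
$n^{O(\min(k,d-k))}$ times a polynomial in the number of digits. The
degree principle gives the exponent $O(k)$. For $d=k+1$, and for
finding a hyperbolic polynomial with prescribed leading coefficients
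to any accuracy, deterministic time polynomial in $k$, $\log n$ and
the number of digits suffices. The general problem is NP-hard.
\end{abstract}
\maketitle

\noindent Let $E_j$ and $p_j$ be the $j$-th elementary symmetric
polynomial and the $j$-th power sum in $n$ variables. Given integers
$2\le k<d\le n$ and $\phi=\sum_{j\le d}\phi_jE_j$ with $\phi_d\ne0$,
we ask for the minimum of $\phi$ on the compact set
\[
V=\{x\in\R^n: E_1(x)=\gamma_1,\ldots,E_k(x)=\gamma_k\}.
\]
Through $f_x=\prod_i(t-x_i)$, this is linear optimization over the
\emph{hyperbolic} (real-rooted) polynomials with prescribed leading
coefficients. With one constraint, and on a cube, the question goes
back to Chebyshev and Hoeffding \cite{hoe}. Kova\v{c}ec, Kuhlmann and
Riener \cite{kkr} found that every local extremum on $V$ has at most
$k$ distinct components. The global form of this fact underlies
Riener's proof \cite{rie} of Timofte's degree principle \cite{tim}. It
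reduces our problem to $n^{O(k)}$ polynomial systems in $k$ unknowns,
each with B\'ezout number $k!$. For $d=k+1$ the multiplicities at the
extrema are known from the work of Arnold \cite{arn}, Givental
\cite{giv}, Kostov \cite{kos} and Meguerditchian \cite{meg}. Lien and
Schabert \cite{ls} used them to lower the number of systems needed for
testing $V\ne\emptyset$ to $O(n^{\lfloor k/2\rfloor-1})$. Algorithms
built on such reductions, see \cite{dks,rs}, are polynomial for fixed
$k$. We know of no published one that stays polynomial when $k$ grows,
even for the approximate test of $V\ne\emptyset$.

Theorem \ref{main} shows that $k$ may be replaced in the exponent by
$d-k$. Theorem \ref{log} and Corollary \ref{exact} reduce the
dependence on $n$ to a power of $\log n$ when $d=k+1$. Theorem
\ref{hard} shows that the problem is NP-hard if $k$ and $d-k$ are both
allowed to grow. Instead of solving the systems by elimination, we
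follow curves along which neighbouring roots move in opposite
directions. Errors and the number of candidates are both controlled by
counting sign changes.

The input consists of $n$ and of rational numbers $\gamma_j$, $\phi_j$
and $\ve>0$ of total bit length $L$. To \emph{solve the problem} means
either to assert correctly that $V=\emptyset$, or to produce a
rational point $x$ with
\[
|E_j(x)-\gamma_j|\le\ve\quad(j\le k),\qquad
\phi(x)\le\phi(y)+\ve\quad\mbox{for all }y\in V.
\]
Time is counted in bit operations. Since $\ve$ is written in binary, a
bound polynomial in $L$ is polynomial in $\log(1/\ve)$. No
nondegeneracy of $V$ is assumed.

\begin{theorem}\label{main}
There is a randomized algorithm which runs in time
\[
n^{O(\min(k,\,d-k))}\,L^{O(1)}
\]
and solves the problem with probability at least $1-2^{-n}$. The
implied constants are absolute. In particular, if $d-k$ is bounded,
the time is polynomial however large $k$ is.
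\end{theorem}

It is convenient to work with power sums and ordered points. Put
$p=(p_1,\ldots,p_k)$, let $\|\cdot\|$ be the maximum norm, and let
\[
W=\{x: x_1\le\cdots\le x_n\},\qquad V(c)=\{x\in W: p(x)=c\}.
\]
Newton's identities give $c$ with $V\cap W=V(c)$. If $c_1^2>nc_2$ this
set is empty. Otherwise we rescale so that $c_2\le1/8$. We call $c$
\emph{admissible} if $c_1^2/n\le c_2\le1/4$. Rescaling, and passing
between the $E_j$ and the $p_j$ with $j\le d$ on the region $p_2\le1$,
magnify errors by factors whose logarithms are polynomial in $d$, $L$
and $\log n$. So we may measure errors in power sums.

For $x\in W$ let $S(x)=\{i: x_i<x_{i+1}\}$. For
$U\sbs\{1,\ldots,n-1\}$ let $W_U=\{x\in W: S(x)\sbs U\}$. The
\emph{blocks} of $x$ are the maximal sets of indices on which $x$ is
constant. We number them $1,2,\ldots$ \emph{from the right}, and speak
accordingly of odd and even blocks. A point is stored as the list of
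the sizes and values of its blocks.

The proof takes six lemmas. The first is from \cite{kkr,rie}, and we
recall its short proof.

\begin{lemma}\label{vertex}
On a nonempty $V(c)$, every linear combination of the $E_j$ attains
its minimum at a point with at most $k$ blocks.
\end{lemma}
\begin{proof}
The minimum is attained at an extreme point $f_x$ of the convex hull
of the compact set $\{f_y:y\in V(c)\}$. Suppose $f_x$ has a monic
factor $g$ of degree $k+1$ with simple roots. For small $\theta>0$
both polynomials $(g\pm\theta)f_x/g$ belong to that set, so $f_x$ is
not extreme.
\end{proof}

An \emph{alternation} of length $j$ of a vector or function is a
sequence of $j$ increasing arguments at which the values are nonzero
and alternate in sign. We write $y\succeq_jx$ if $y-x$ has no
alternation of length $j$ whose last value is negative.

\begin{lemma}\label{stable}
Let $x,y\in W\cap[-1,1]^n$ and $\eta\ge0$, and suppose
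$|p_i(y)-p_i(x)|\le\eta$ for all $i<j$. Assume one of the following:
\begin{enumerate}
\item[(i)] $y\succeq_jx$ and $p_j(y)\le p_j(x)+\eta$;
\item[(ii)] $y-x$ has no alternation of length $j$.
\end{enumerate}
Then $|p_m(y)-p_m(x)|\le4^m\eta$ for all $m\ge1$. For $\eta=0$ this
means $x=y$.
\end{lemma}
\begin{proof}
Case (ii) reduces to (i), after exchanging $x$ and $y$ if necessary.
In case (i) put $D(t)=\#\{i:x_i\le t\}-\#\{i:y_i\le t\}$, so that
\[
p_m(y)-p_m(x)=m\int_{-1}^1t^{m-1}D(t)\,dt .
\]
If $D(t)>0$ there is an $i$ with $x_i\le t<y_i$. If $D(t')<0$ there is
an $i'$ with $y_{i'}\le t'<x_{i'}$. As $x$ and $y$ are ordered, $i<i'$
holds exactly when $t<t'$. Hence $D$ has no alternation of length $j$
ending in a negative value either. So $D$ changes sign at most $j-1$
times, and its last sign is positive if it does so $j-1$ times.
Consequently there is a polynomial $Q=\prod_{l<j}(t-t_l)$ with
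$t_l\in[-1,1]$ and $QD\ge0$: put a root at each sign change, one at
$1$ if the last sign is negative, and the others at $-1$.

Let $Q_i=\prod_{l\le i}(t-t_l)$. The absolute values of its
coefficients sum to at most $2^i$. The hypotheses therefore give
$|\int Q_iD|\le2^i\eta$ for $i\le j-2$, and
$\int|QD|=\int QD\le2^{j-1}\eta$. For $m\ge j$, Newton's interpolation
formula reads
\[
t^{m-1}=\sum_{i\le j-2}h_iQ_i(t)+h_{j-1}(t)Q(t).
\]
Here $h_i$ is a divided difference of order $i$ of $t^{m-1}$ at points
of $[-1,1]$, so $|h_i|\le\binom{m-1}{i}$. Integrating against $D$
gives $|p_m(y)-p_m(x)|\le m3^{m-1}\eta\le4^m\eta$.
\end{proof}

\begin{lemma}\label{pattern}
Let $x,y\in W$, where $x$ has $j-1$ blocks. If $y$ is constant on each
even block of $x$, then $y\succeq_jx$. If $y$ is constant on each odd
block of $x$, then $x\succeq_jy$.
\end{lemma}
\begin{proof}
Suppose $i_1>\cdots>i_j$ is an alternation of $y-x$, read from the
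right, that contradicts the claim. The value at $i_l$ is then positive
exactly for even $l$ in the first case, and exactly for odd $l$ in the
second. On each block of $x$ the vector $y-x$ is nondecreasing. So
$i_l$ and $i_{l+1}$ can share a block only if the value at $i_l$ is
positive and $y$ is not constant on that block. In particular they do
not both lie in block $l$. By induction $i_l$ lies in a block of
number at least $l$, which is impossible for $l=j$.
\end{proof}

Let $x$ have $j$ blocks, with values $z_1>\cdots>z_j$ and sizes
$m_1,\ldots,m_j$. We call $z_a-z_{a+1}$ the $a$-th \emph{gap}.
Consider the flow
\begin{equation}\label{flow}
\dot z_a=v_a(z):=\frac1{m_a\prod_{b\ne a}(z_a-z_b)},\qquad
a=1,\ldots,j.
\end{equation}
By Lagrange interpolation it keeps $p_1,\ldots,p_{j-1}$ fixed, and
$\dot p_j=j$. The sign of $v_a$ is $(-1)^{a-1}$. Thus \emph{all odd
gaps grow and all even gaps shrink}. This monotonicity lets us follow
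the flow in few steps, however close the roots come.

Call a block of $x\in W_U$ \emph{$U$-simple} if it contains no pair
$\{i,i+1\}$ with $i\in U$. Every $y\in W_U$ is constant on such a
block.

\begin{lemma}\label{sweep}
Let an admissible rational $c$, a set $U$, a sign $\sigma=\pm1$ and a
rational $\eta\in(0,1)$ be given. In deterministic time polynomial in
$k$, $|U|$, $\log n$ and the bit length of $c$ and $\eta$, one can
compute a point $x\in W_U\cap[-1,1]^n$ with at most $k$ blocks and the
following property. If $y\in V(c)$ is constant on each $U$-simple
block of $x$, then
\[
\|p(x)-c\|\le\eta\quad\mbox{and}\quad
\sigma p_{k+1}(x)\ge\sigma p_{k+1}(y)-\eta .
\]
Moreover, if $\sigma=-1$ and $x$ has $k$ blocks, then its even blocks
are $U$-simple.
\end{lemma}
\begin{proof}
We say simple for $U$-simple. Put $c_{k+1}=2\sigma$ and
$\eta'=4^{-k-1}\eta$, and let $\delta$ be a small power of $1/2$, to
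be fixed below. To round a number is to replace it by a multiple of
$\delta^2$ at distance at most $\delta^2$. We start with all
components equal to the rounded value of $c_1/n$, and run through
stages $j=2,\ldots,k+1$. Stage $j$ begins with a point that has $j-1$
blocks, the even ones simple, and proceeds as follows.
\begin{enumerate}
\item[(A)] If $p_j(x)\ge c_j$, halt.
\item[(B)] If all odd blocks are simple, halt. Otherwise take the
leftmost odd block that is not simple, and the least $i\in U$ with
$\{i,i+1\}$ in this block. Open a gap by adding $\delta$ to
$x_{i+1},\ldots,x_n$.
\item[(C)] If $p_j(x)\ge c_j-\delta$, pass to the next stage.
Otherwise, if some even gap is at most $2\delta$, close one such gap
by shifting all components on its right, and go to (B). Otherwise
follow \eqref{flow} for the time $\min\{\tau,(c_j-p_j(x))/j\}$, round
the values, and repeat (C).
\end{enumerate}
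Here $\tau=\min_ag_a/(32k|v_a(z)|)$, where $g_a$ is the distance from
$z_a$ to the nearest other value. To halt means to end the whole
procedure and return $x$.

\emph{The openings.} During (C) there are $j$ blocks, and we claim
that the even ones are simple. Suppose (B) splits block $a$. The new
block $a+1$ is simple. The blocks further left change parity, and
those that become even are simple by the choice of $a$. It remains to
check the even blocks to the right of block $a$. At the start of a
stage they are simple by assumption. After gap $2l$ has been closed,
the even blocks with numbers below $2l$ are simple, and so are the odd
blocks with numbers above $2l$. Hence $a<2l$, and the claim follows.

The inequality $a<2l$ also shows that the gap opened lies to the right
of the gap just closed. So each such exchange raises the sum of the
ranks in $U$ of the elements of $S(x)$. Therefore (B) is executed at
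most $k|U|+1$ times in each stage.

\emph{One move.} On the complex polydisc $|\zeta_a-z_a|\le g_a/(8k)$
each difference $\zeta_a-\zeta_b$ is within relative error $1/(4k)$ of
$z_a-z_b$. Hence
\[
|v_a(\zeta)/v_a(z)-1|\le\bigl(1-\tfrac1{4k}\bigr)^{-k}-1\le\tfrac13
\]
there. So the solution of \eqref{flow} is holomorphic, and stays in
the polydisc, for complex times of modulus at most $2\tau$. By
Cauchy's estimate, $O(\log(1/\delta))$ terms of its Taylor series give
the required precision up to time $\tau$. The Taylor coefficients are
rational, they are found recursively from \eqref{flow}, and their bit
length grows polynomially with the order. Thus a move takes polynomial
time. No gap changes in it by more than $1/(4k)$ of its length. In a
move of full duration $\tau$, the value $z_a$ that defines $\tau$
travels at least $g_a/(48k)$, and its neighbours go the opposite way.
So some gap changes by at least $1/(48k)$ of its length.

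\emph{The number of moves.} Let $T=Ck^4(|U|+1)\log(1/\delta)$ with a
large absolute constant $C$. Choose $\delta$ with
$1000k^2nT\delta\le\eta'$, which allows $\log(1/\delta)$ to be
polynomially bounded. The following statements hold, by induction,
during the first $T$ operations. An opening, closing or rounding
changes each of $p_1,\ldots,p_{k+1}$ by at most $2n(k+1)\delta$. The
flow in stage $j$ never carries $p_j$ above $c_j$. Hence in stage $j$
\begin{equation}\label{inv}
|p_i(x)-c_i|\le\eta'\quad(i<j),\qquad
\mbox{and after (A) also}\quad p_j(x)\le c_j+\eta'.
\end{equation}
In particular $p_2(x)\le1/2$, so all components stay in $[-1,1]$. A
gap is created with length $\delta$, and the flow shrinks it only if
it exceeds $2\delta$. So all gaps are at least
$\delta-2T\delta^2\ge\delta/2$.

Now consider
\[
\Psi=\sum_{a<j}(-1)^{a-1}\log(z_a-z_{a+1}).
\]
It ranges over an interval of length at most $k\log(4/\delta)$. Every
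term increases along the flow, so a full move raises $\Psi$ by at
least $1/(50k)$. Rounding lowers it by at most
$8k\delta\le1/(100k)$. A shorter move ends the stage. Hence each
opening is followed by $O(k^2\log(1/\delta))$ moves, and the procedure
ends within $T$ operations. It cannot complete stage $k+1$, because
$|p_{k+1}(x)|\le1$. So it halts in some stage $j$ with $j-1\le k$
blocks.

\emph{The result.} Let $y$ be as in the statement. By Lemma
\ref{pattern}, $y\succeq_jx$ if the halt is at (A), and $x\succeq_jy$
if it is at (B). Suppose $j\le k$. Then $p_j(y)\le p_j(x)$ in the
first case and $p_j(x)\le p_j(y)+\eta'$ in the second. By \eqref{inv}
and Lemma \ref{stable}(i), $|p_m(x)-p_m(y)|\le\eta$ for all
$m\le k+1$.

Suppose $j=k+1$. Then $\|p(x)-c\|\le\eta'$ by \eqref{inv}. The halt is
at (A) for $\sigma=-1$, which gives the last assertion of the lemma,
and at (B) for $\sigma=1$. Either
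$\sigma p_{k+1}(x)\ge\sigma p_{k+1}(y)$, or Lemma \ref{stable}(i)
applies and the two values differ by at most $\eta$.
\end{proof}

We next single out the sets $S(x)$ at which a minimum of $\phi$ can
occur. A \emph{run} of $S\sbs\{1,\ldots,n-1\}$ is a maximal set of
consecutive integers in $S$. It is \emph{inner} if it contains neither
$1$ nor $n-1$. The \emph{defect} of $S$ is the number of its inner
runs of odd length. Call a block \emph{multiple} if it has at least
two elements. The inner runs of $S(x)$ are those that separate
successive multiple blocks, and the numbers of two such blocks differ
by the length of the run. So the defect of $S(x)$ counts the changes
of parity along the multiple blocks of $x$. For admissible $c$ put
\[
\cS_q(c)=\{S(x): x\in V(c)\mbox{ has exactly $k$ blocks, and $S(x)$
has defect}\le q\}.
\]
By Lemma \ref{stable}(ii) with $j=k+1$, each member comes from a
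unique $x$. The point of the next bound is that $k$ does not occur in
it.

\begin{lemma}\label{count}
$|\cS_q(c)|\le n^{3q+6}$.
\end{lemma}
\begin{proof}
Cut every run of $S\in\cS_q(c)$, from the left, into pairs of
consecutive integers and at most one singleton. Call these pairs and
singletons the pieces of $S$. There are at most $q+2$ singletons, and
hence at most $(k+q+1)/2$ pieces. Let $G_S(i)$ be the number of pieces
whose least element is at most $i$. The function $G_S$ and the set of
singletons determine $S$. It is therefore enough to show that there
are at most $n^{2q+4}$ functions $G_S$.

Let $S=S(x)$ and $S'=S(y)$ be different members. By Lemma
\ref{stable}(ii), $y-x$ has an alternation of length $k+1$. Between a
positive value and the next negative one $x$ must increase. Between a
negative value and the next positive one $y$ must increase. So there
are $s_1<\cdots<s_k$ belonging alternately to $S$ and $S'$. Since
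$s_{l+2}\ge s_l+2$, they use $k$ different pieces. The least elements
of these pieces are still in weakly increasing order. Their
contribution to $G_S-G_{S'}$ thus takes its values in $\{0,1\}$
throughout, or in $\{0,-1\}$ throughout. At most $q+1$ pieces of $S$
and $S'$ remain. Their contribution is a constant integer on each of
at most $q+2$ intervals. On none of these intervals can $G_S-G_{S'}$
take both signs. Hence it has no alternation of length $q+3$.

Consider the sets $\{(i,h):1\le i<n,\ 1\le h\le G_S(i)\}$. They lie in
a ground set with fewer than $n^2$ elements. Two points with the same
$i$ cannot be shattered by them. Neither can $q+3$ points with
different $i$, for the two alternating subsets would produce an
alternation of length $q+3$. By the Sauer--Shelah lemma \cite{sau}, a
family of subsets of an $M$-set that shatters no $r+1$ points has at
most $\sum_{i\le r}\binom Mi\le(M+1)^r$ members. With $r=q+2$ this is
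the required bound.
\end{proof}

\begin{lemma}\label{graph}
Let $q=d-k\le k$. Let $c$ be admissible, and suppose that $V(c)$ is
nonempty and that all its points have at least $k$ blocks.
\begin{enumerate}
\item[(i)] The minimum of $\phi$ on $V(c)$ is attained at a point $x$
with $S(x)\in\cS_q(c)$.
\item[(ii)] Any two members of $\cS_q(c)$ are joined by a chain in
$\cS_q(c)$ in which each step exchanges one element.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\phi$ in power sums. As $d\le2k$, no monomial has two
factors of index above $k$. So $\phi(x)=\sum_iP(x_i)$ on the variety
$p(x)=c$, for some polynomial $P$ of degree $d$. By Lemma \ref{vertex}
there is a minimizer $x$ with $k$ values $z_1>\cdots>z_k$. By symmetry
it minimizes $\phi$ on the whole variety, and $p$ has rank $k$ at $x$.
The Lagrange multipliers give a polynomial $P_0$ of degree at most $k$
with
\[
(P-P_0)'=\omega R,\qquad\omega=\prod_a(t-z_a),\qquad\deg R=q-1.
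\]
If block $a$ contains $i$ and $i+1$, the difference of the $i$-th and
$(i+1)$-st unit vectors is tangent to the variety. The second order
condition gives $\omega'(z_a)R(z_a)\ge0$, that is,
$(-1)^{a-1}R(z_a)\ge0$. Suppose there were $q+1$ multiple blocks of
alternating parity. The divided difference of $R$ at their values is
zero, and it is a sum of terms of one sign. So $R$ would have $q+1$
roots, which is impossible. Thus $S(x)$ has defect less than $q$.

(ii) By Lemmas \ref{pattern} and \ref{stable}(i), a point of $V(c)$
with $k$ blocks and no multiple even block is the only minimizer of
$p_{k+1}$ on $V(c)$. Let $S(x)\in\cS_q(c)$, where $x$ has a multiple
even block. It suffices to find an exchange within $\cS_q(c)$ that
lowers $p_{k+1}$.

We first choose $i$ such that $\{i,i+1\}$ lies in an even block of $x$
and $U=S(x)\cup\{i\}$ has defect at most $q-1$. If $x$ also has a
multiple odd block, then some multiple even block is adjacent to an
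inner run of odd length. Take $i$ in that block, next to this run. The
run becomes even, or ceases to be inner, or is joined to another run
whose parity it preserves. In each case the defect drops by one. If
all multiple blocks are even, the defect is zero. It stays zero when
$i$ is the first index of the leftmost multiple block.

Every $y\in W_U$ is constant on the odd blocks of $x$. By Lemmas
\ref{pattern} and \ref{stable}(i), $x$ is the only maximizer of
$p_{k+1}$ on $V(c)\cap W_U$. This set has other points: open the gap
at $i$ slightly and adjust the $k$ values by the implicit function
theorem. Let $x'$ minimize $p_{k+1}$ on it. Then
$p_{k+1}(x')<p_{k+1}(x)$. The flow \eqref{flow} shows that $x'$ cannot
have $k+1$ blocks, so it has exactly $k$. Thus $S(x')$ is $U$ with one
element removed. Removing an element raises the defect by at most one,
so $S(x')\in\cS_q(c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
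Put $q=d-k$. For $|S|=k-1$, to \emph{test} $S$ will mean to apply
Lemma \ref{sweep} with $U=S$ and $\sigma=-1$, and to accept the output
$x$ if $\|p(x)-c\|\le\eta$. If there is a $y\in V(c)\cap W_S$, then
$x$ is accepted. Moreover, Lemma \ref{stable}(ii) with $j=k+1$ gives
$|p_m(x)-p_m(y)|\le4^n\eta$ for $m\le n$. We take $\eta$ of polynomial
bit length and so small that this forces
$|\phi(x)-\phi(y)|\le\ve/2$, and that accepted points meet the
constraints within $\ve/2$.

If $k\le q$ or $k=2$, test all $\binom{n-1}{k-1}$ sets. Return the
accepted point with least $\phi$, or report $V=\emptyset$ if there is
none. This is correct by Lemma \ref{vertex}. From now on let $k\ge3$
and $q<k$. We move $c$ into general position without losing the
minimizer, and then search $\cS_q$.

\emph{Separating the roots.} For $y\in V(c)$ let
$F_s=\exp(-s\,d^2/dt^2)f_y$. If $f_y$ has simple roots, then the roots
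$\zeta_1<\cdots<\zeta_n$ of $F_s$ move according to
$\dot\zeta_i=2\sum_{l\ne i}(\zeta_i-\zeta_l)^{-1}$. A smallest
difference $g=\zeta_{i+1}-\zeta_i$ satisfies
\[
\dot g=\frac4g-\sum_{l\ne i,i+1}
\frac{2g}{(\zeta_{i+1}-\zeta_l)(\zeta_i-\zeta_l)}
\ge\frac4g-\frac4g\sum_{m=1}^{n-1}\frac1{m(m+1)}=\frac4{ng}.
\]
So the roots stay real and are at least $\sqrt{8s/n}$ apart. By
continuity this holds for every $y\in V(c)$. Take $s=n\lambda^2/2$
with a small rational $\lambda>0$. Then $F_s$ alternates in sign, with
modulus at least $\lambda^n$, at $n+1$ points of $[-1,1]$. Hence
\[
F_s+(\theta/k)\,t^{n-k}\quad\mbox{is hyperbolic for }
0\le\theta\le\lambda^n .
\]
The first $k$ power sums of its roots form a vector
$c^\theta=c^0-(0,\ldots,0,\theta)$. Here $c^0$ is computed from $c$
and $s$ alone, with $c^0_1=c_1$ and $c^0_2=c_2+2n(n-1)s$. The
coefficients of this polynomial differ from those of $f_y$ by at most
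$2^{n^{O(1)}}\lambda$. So we can choose $\lambda$ of polynomial bit
length such that, for all these $\theta$, the vector $c^\theta$ is
admissible, the prescribed values of $E_1,\ldots,E_k$ change by at
most $\ve/2$, and
\begin{equation}\label{smooth}
\min_{V(c^\theta)}\phi\le\min_{V(c)}\phi+\ve/2 .
\end{equation}
The minimum over an empty set is read as $+\infty$.

\emph{General position.} Choose $\theta$ uniformly among the $4^n$
numbers $l\,4^{-n}\lambda^n$, $1\le l\le4^n$. Require also that
$\eta\le4^{-n-k-1}\lambda^n$. Call the sets $p(W_U)$ with $|U|=k-2$
\emph{walls}. Suppose two points of such a $W_U$ have their first
$k-1$ power sums within $\eta$ of those prescribed by $c^0$. By Lemma
\ref{stable}(ii) with $j=k$, their $k$-th power sums differ by at most
$2\cdot4^k\eta$. So each wall is within distance $\eta$ of at most one
of the candidates $c^\theta$. There are at most $2^n$ walls. With
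probability at least $1-2^{-n}$, therefore, the closed ball $B$ of
radius $\eta$ about $c^\theta$ meets no wall. We assume this. (In the
contrary event the computation is cut off at the time bound.)

Every $x\in W$ with $p(x)\in B$ now has at least $k$ blocks. Let
$|S|=k-1$. The map $p$ is proper on $W_S$ and open on its relative
interior. So $p(W_S)$ is closed, and its boundary lies in the walls.
Hence $B$ is contained in $p(W_S)$ or disjoint from it. Consequently
the test of $S$, made with $c^\theta$, accepts if and only if
$V(c^\theta)\cap W_S\ne\emptyset$.

\emph{The search.} Apply Lemma \ref{sweep} to $c^\theta$ with
$U=\{1,\ldots,n-1\}$ and $\sigma=-1$. If the output $x$ has
$p(x)\notin B$, then $V(c^\theta)$ is empty. By \eqref{smooth} so is
$V(c)$, and we report this. Otherwise $x$ has $k$ blocks, and its even
blocks are singletons. So $S(x)$ has defect zero, and it belongs to
$\cS_q(c^\theta)$ because $B\sbs p(W_{S(x)})$.

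Starting from $S(x)$, test every set of defect at most $q$ that
differs by one exchange from a set already accepted. By Lemma
\ref{graph}(ii) the accepted sets are exactly the members of
$\cS_q(c^\theta)$. By Lemma \ref{count} at most $n^{3q+8}$ tests are
made. Return the accepted point with least $\phi$. It solves the
problem by Lemma \ref{graph}(i) and \eqref{smooth}.
\end{proof}

For $d=k+1$ neither the search nor the random choice is needed, and
$n$ may be exponentially large.

\begin{theorem}\label{log}
For $d=k+1$ the problem can be solved deterministically in time
$(L+\log n)^{O(1)}$. A point that is returned has at most $k$ distinct
components.
\end{theorem}
\begin{proof}
Minimizing $\phi$ amounts to maximizing $\sigma p_{k+1}$ for a
suitable sign $\sigma$. Start with $U=\emptyset$ and repeat the
following $k\lceil\log_2n\rceil$ times. Apply Lemma \ref{sweep}, and
for each multiple $U$-simple block of the output add to $U$ the index
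that cuts this block most evenly. Throughout,
$|U|\le k^2\lceil\log_2n\rceil$. Among the outputs with
$\|p(x)-c\|\le\eta$ return the one with largest $\sigma p_{k+1}$. If
there is none, report $V=\emptyset$.

Suppose $V(c)\ne\emptyset$. By Lemma \ref{vertex} there is an optimal
$y$ with $|S(y)|\le k-1$. Call a round bad if $y$ is nonconstant on
some $U$-simple block of its output. This block is one of the
intervals into which $U$ cuts $\{1,\ldots,n\}$. It contains a pair
$\{i,i+1\}$ with $i\in S(y)$, and it is halved in this round. For a
given $i$ that can happen at most $\lceil\log_2n\rceil$ times. So some
round is not bad, and by Lemma \ref{sweep} its output is feasible and
optimal up to $\eta$. It remains to take $\eta$ small enough, which
needs polynomially many bits.
\end{proof}

For the exact test of $V\ne\emptyset$, the factor $n^{O(k)}$ of the
degree principle disappears too.

\begin{corollary}\label{exact}
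Whether rational numbers $\gamma_1,\ldots,\gamma_k$ occur in a
hyperbolic polynomial
$t^n-\gamma_1t^{n-1}+\cdots+(-1)^k\gamma_kt^{n-k}+\cdots$ can be
decided exactly in deterministic time $k^{O(k)}(L+\log n)^{O(1)}$.
\end{corollary}
\begin{proof}
By Jeronimo and Perrucci \cite{jp}, an integer polynomial in $k$
variables of degree $2k$, with coefficients of bit length $b$, that is
positive on the standard simplex is at least $2^{-bk^{O(k)}}$ there.
Suppose $V(c)=\emptyset$ and fix $k$ block sizes. Then
$\sum_{j\le k}(p_j(x)-c_j)^2$ is a positive polynomial in the block
values on the simplex $1\ge z_1\ge\cdots\ge z_k\ge-1$. After an affine
substitution and clearing denominators, the bound applies with
$b=(L+\log n)^{O(1)}$, whatever the sizes. Run the algorithm of
Theorem \ref{log} with $k\eta^2$ below the resulting lower bound. It
returns a point exactly when $V(c)\ne\emptyset$.
\end{proof}

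Finally we show that some restriction on $k$ or $d-k$ is needed.

\begin{theorem}\label{hard}
The problem is NP-hard, already for $n=2k$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Subset Sum}: given positive integers
$b_0,\ldots,b_r$, is there $\xi\in\{0,1\}^r$ with
$\sum_{j\ge1}b_j\xi_j=b_0$? Let $k=2r$ and $n=4r$. No rescaling is
made in this proof. Put $\omega=\prod_{j=1}^r(t-j)$ and
$w_j=\omega'(j)^2$. Below, $h>0$ is a small rational number. The
constants in $O(\cdot)$ do not depend on $h$, and their logarithms are
bounded by a fixed polynomial in the size of the instance. So $h$ can
be chosen with polynomial bit length.

\emph{The constraints.} Choose rational $a_j>0$ with
$w_ja_j^3=b_j+O(h)$. Let $x^0$ have, for each $j$, the component
$j-ha_j$ three times and $j+3ha_j$ once. Put $c=p(x^0)$.

Let $x$ be any point with $\|p(x)-c\|\le h^6$. Since $\deg\omega^2=k$,
we have $\sum_i\omega(x_i)^2=O(h^2)$. So each component is of the form
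$j+hz$ with $1\le j\le r$ and $z=O(1)$. Summing the Lagrange
polynomials of the nodes $1,\ldots,r$ over the components shows that
each $j$ occurs four times. Let $\pi_{j,m}$ be the $m$-th power sum of
the four numbers $z$ that belong to $j$. For every polynomial $P$,
\begin{equation}\label{taylor}
\sum_iP(x_i)=\sum_j\sum_{m\ge0}\frac{P^{(m)}(j)}{m!}\,h^m\pi_{j,m}.
\end{equation}
Let $P'$ run through the Hermite basis for the double nodes
$1,\ldots,r$, and compare with $x^0$. The basis polynomial with
derivative $1$ at $j$ is $K_j=\omega^2/(w_j(t-j))$. We obtain
\begin{equation}\label{local}
\pi_{j,1}=O(h^2),\qquad
\pi_{j,2}=12a_j^2-\frac h3\sum_lK_j''(l)\,(\pi_{l,3}-24a_l^3)+O(h^2),
\end{equation}
where $K_j''(l)=2w_l/(w_j(l-j))$ for $l\ne j$.

Suppose in addition that $x$ has at most $k$ distinct components. By
\eqref{local} no quadruple is constant, so each has exactly two
values. After its mean is subtracted, the $j$-th quadruple is $u_j>0$
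times one of
\[
(-3,1,1,1),\qquad\sqrt3\,(-1,-1,1,1),\qquad(-1,-1,-1,3).
\]
Put $\xi_j=-1,0,1$ respectively. Up to $O(h^2)$, the sums
$\pi_{j,2},\ldots,\pi_{j,5}$ equal
\[
12u_j^2,\qquad24\xi_ju_j^3,\qquad(36+48\xi_j^2)u_j^4,\qquad
240\xi_ju_j^5 .
\]
Now \eqref{local} gives first $u_j=a_j+O(h)$ and then
\begin{equation}\label{u}
u_j=a_j-\frac h{3a_j}\sum_lK_j''(l)\,a_l^3(\xi_l-1)+O(h^2).
\end{equation}
Every $\xi\in\{-1,0,1\}^r$ occurs in $V(c)$. Indeed, parametrize the
points of type $\xi$ by the $\pi_{j,1}$ and $\pi_{j,2}$ in the box
$|\pi_{j,1}|\le a_j$, $|\pi_{j,2}-12a_j^2|\le a_j^2$. The exact
equations $p(x)=c$ take the form \eqref{local}. Their right sides
define a continuous map of the box into itself, and Brouwer's theorem
applies.

\emph{The objective.} Put $\kappa_j=jb_jw_j/(16a_j^2)$. With rational
$\beta_j=O(1)$ still to be chosen, let $P$ be the polynomial of degree
at most $4r$ with $P(0)=0$ and
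\[
P'(j)=P''(j)=0,\qquad\frac{P'''(j)}6=-2h\kappa_ja_j+h^2\beta_j,\qquad
\frac{P^{(4)}(j)}{24}=\kappa_j .
\]
Let $\Phi(x)=h^{-4}\bigl(\sum_iP(x_i)-4\sum_jP(j)\bigr)$. By
\eqref{taylor},
\[
\Phi(x)=\sum_j\bigl(\kappa_j(\pi_{j,4}-2a_j\pi_{j,3})
+h\beta_j\pi_{j,3}+h\rho_j\pi_{j,5}\bigr)+O(h^2).
\]
Here $\rho_j$ is the value that $P^{(5)}(j)/120$ has when the third
derivatives are prescribed to be zero. It does not depend on the
$\beta_l$. At a point of type $\xi$,
\begin{multline*}
\pi_{j,4}-2a_j\pi_{j,3}=a_j^4(36+48\xi_j^2-48\xi_j)\\
+a_j^3(u_j-a_j)(144+192\xi_j^2-144\xi_j)+O(h^2).
\end{multline*}
So each $\xi_j=-1$ adds $96\kappa_ja_j^4$ to the leading term of
$\Phi$, while $\xi_j=0$ and $\xi_j=1$ tie. For $\xi\in\{0,1\}^r$
insert \eqref{u}. Up to $O(h^2)$ and terms affine in $\xi$, the value
of $\Phi$ is
\[
32h\sum_{j\ne l}\frac{\kappa_ja_j^2}{w_j}\,\frac{b_l}{j-l}\,\xi_j\xi_l
=2h\sum_{j\ne l}\frac j{j-l}\,b_jb_l\xi_j\xi_l
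=2h\sum_{j<l}b_jb_l\xi_j\xi_l .
\]
The affine terms are explicit, the coefficient of each $\xi_j$ in them
is $O(h)$, and $\beta_j$ enters them only as $24ha_j^3\beta_j\xi_j$.
We can therefore compute $\beta_1,\ldots,\beta_r$ and a rational $C$
such that
\[
\Phi(x)=C+h\Bigl(\sum_{j\ge1}b_j\xi_j-b_0\Bigr)^2+O(h^2)
\quad\mbox{for }\xi\in\{0,1\}^r,
\]
while $\Phi(x)\ge C+h$ for the other types.

Since $\deg\Phi\le2k$, Newton's identities turn $\Phi$, on each set
$V(c')$, into a linear combination of the $E_j$. Let $\phi$ be this
combination for $c'=c$, and take $\ve=h^7$. A point $x$ that meets the
constraints within $\ve$ has $\|p(x)-c\|\le h^6$ and
$\Phi(x)-\phi(x)=O(h^3)$. If the instance has a solution, the point
returned satisfies $\Phi(x)\le C+O(h^2)$. If it has none, Lemma
\ref{vertex} applied on $V(p(x))$ gives $\Phi(x)\ge C+h-O(h^2)$.
Comparing $\Phi(x)$ with $C+h/2$ decides the instance.
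\end{proof}

\begin{remark}
a. On $V$, every symmetric polynomial of degree $d\le2k+1$ agrees with
a linear combination of $E_0,\ldots,E_d$, as was observed in
\cite{rie}. So Theorem \ref{main} covers all such polynomials when
they are given in terms of the $E_j$. The half-degree principle yields
the exponent $O(k)$ for them. Also, if $c_j/n$ is the $j$-th moment of
a probability measure, the points of $V(c)$ are its equal-weight
quadrature formulas of degree $k$ with $n$ real nodes. Whenever one
exists, Theorem \ref{log} produces nodes that match the moments to any
prescribed accuracy.

b. Several ingredients have earlier sources. The comparison by sign
changes in Lemma \ref{stable} is the method of Chebyshev and Markov,
see \cite{ks}. The extremal patterns of Lemma \ref{pattern} are those
of \cite{arn,kos,meg}. Lien and Schabert \cite{ls} established them on
every set $V(c)\cap W_U$, and they orient edges by the first free
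coefficient as we do in Lemma \ref{graph}(ii). The relation of these
patterns to Gale's evenness condition, which suggests the defect, is
in \cite{abdr}. Separating roots by a differential operator is due to
Nuij \cite{nui}, and the equations of motion for the roots appear in
\cite{csv}. The enlargement of $U$ in Theorem \ref{log} is modelled on
Clarkson's algorithm for linear programs \cite{cla}. What we add is
the polynomial bound for following the flow, the count of Lemma
\ref{count} uniformly in $k$, the connectedness of $\cS_q(c)$, and the
reduction in Theorem \ref{hard}.

c. Testing all sets $S$ solves every instance in time
$2^n(nL)^{O(1)}$. Under the exponential time hypothesis,
\textsc{Subset Sum} with $r$ items cannot be solved in $2^{o(r)}$
times polynomial time \cite{jll}. The proof of Theorem \ref{hard} then
excludes the bound $2^{o(n)}L^{O(1)}$. We do not know whether the
exact question of Corollary \ref{exact} can be decided in polynomial
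time. Nor do we know whether the exponent of $n$ in Theorem \ref{main}
must grow with $\min(k,d-k)$ if a factor depending only on this number
is allowed. Additional interval constraints on the components, as in
the boxes considered in \cite{kkr}, are not treated here.
\end{remark}

\begin{thebibliography}{99}

\bibitem{abdr} J. Acevedo, G. Blekherman, S. Debus and C. Riener,
\emph{The wonderful geometry of the Vandermonde map},
arXiv:2303.09512.

\bibitem{arn} V. I. Arnold, \emph{Hyperbolic polynomials and
Vandermonde mappings}, Funct. Anal. Appl. 20 (1986), 125--127.

\bibitem{cla} K. L. Clarkson, \emph{Las Vegas algorithms for linear
and integer programming when the dimension is small}, J. ACM 42
(1995), 488--499.

\bibitem{csv} G. Csordas, W. Smith and R. S. Varga, \emph{Lehmer pairs
of zeros, the de Bruijn--Newman constant $\Lambda$, and the Riemann
hypothesis}, Constr. Approx. 10 (1994), 107--129.

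\bibitem{dks} I. Diakonikolas, D. M. Kane and A. Stewart,
\emph{Properly learning Poisson binomial distributions in almost
polynomial time}, arXiv:1511.04066.

\bibitem{giv} A. B. Givental, \emph{Moments of random variables and
the equivariant Morse lemma}, Russian Math. Surveys 42 (1987),
275--276.

\bibitem{hoe} W. Hoeffding, \emph{On the distribution of the number of
successes in independent trials}, Ann. Math. Statist. 27 (1956),
713--721.

\bibitem{jll} K. Jansen, F. Land and K. Land, \emph{Bounding the
running time of algorithms for scheduling and packing problems}, SIAM
J. Discrete Math. 30 (2016), 343--366.

\bibitem{jp} G. Jeronimo and D. Perrucci, \emph{On the minimum of a
positive polynomial over the standard simplex}, J. Symbolic Comput. 45
(2010), 434--442.

\bibitem{ks} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems},
Interscience, New York, 1966.

\bibitem{kos} V. P. Kostov, \emph{On the geometric properties of
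Vandermonde's mapping and on the problem of moments}, Proc. Roy. Soc.
Edinburgh Sect. A 112 (1989), 203--211.

\bibitem{kkr} A. Kova\v{c}ec, S. Kuhlmann and C. Riener, \emph{A note
on extrema of linear combinations of elementary symmetric functions},
Linear Multilinear Algebra 60 (2012), 219--224.

\bibitem{ls} A. Lien and R. Schabert, \emph{Shellable slices of
hyperbolic polynomials and the degree principle}, arXiv:2402.05702.

\bibitem{meg} I. Meguerditchian, \emph{A theorem on the escape from
the space of hyperbolic polynomials}, Math. Z. 211 (1992), 449--460.

\bibitem{nui} W. Nuij, \emph{A note on hyperbolic polynomials}, Math.
Scand. 23 (1968), 69--72.

\bibitem{rie} C. Riener, \emph{On the degree and half-degree principle
for symmetric polynomials}, J. Pure Appl. Algebra 216 (2012),
850--856.

\bibitem{rs} C. Riener and R. Schabert, \emph{Linear slices of
hyperbolic polynomials and positivity of symmetric polynomial
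functions}, J. Pure Appl. Algebra 228 (2024).

\bibitem{sau} N. Sauer, \emph{On the density of families of sets}, J.
Combin. Theory Ser. A 13 (1972), 145--147.

\bibitem{tim} V. Timofte, \emph{On the positivity of symmetric
polynomial functions. Part I: General results}, J. Math. Anal. Appl.
284 (2003), 174--190.

\end{thebibliography}
\end{document}
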